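\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}

\title{\LARGE\bf How many cells does a zooming quantizer need\\
for data-driven control of linear systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown, controllable, noise-free discrete-time linear system with unconstrained inputs and known bounds on its matrices and initial state.
The state is measured by a uniform quantizer that has $N$ cells per dimension, is centered at the origin, and must never saturate.
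Li and Yang showed that such a system can be stabilized when the quantization is fine enough, where the required fineness depends on the unknown system.
We replace this requirement by sharp conditions on $N$.
For controller design, three cells per dimension always suffice to compute a certified stabilizing gain from one trajectory, and two do not.
For stabilization, let $\|A\|_\infty\le\alpha$ with $\alpha>2$, and let the controllability index be at most $\nu$, where $2\le\nu\le n$.
If $N>\alpha^\nu$, one policy stabilizes all such systems exponentially, using the same $N$ at all times.
If $N<\alpha^\nu$, one of these systems cannot be stabilized even when its model is known.
Under a spectral norm bound, the threshold is determined within a factor $\sqrt n$, where $n$ is the state dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}
A stabilizing controller for an unknown linear system can be computed from a single sufficiently rich trajectory \cite{Willems,DePersis20}, and the computation tolerates small errors in the data \cite{DePersis21}.
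When the measurements cross a digital channel, the size of these errors is set by the channel alphabet, which has to be chosen before the system is known.

For known systems, the data-rate theorem gives the least rate over all encoders in terms of the unstable eigenvalues \cite{Tatikonda,Nair}.
The encoders that attain it are built from the model.
A much simpler sensor is the zooming quantizer of \cite{Brockett}, a fixed grid of which only the scale is adjusted.
For systems that are not known, data rates under parametric uncertainty are studied in \cite{Okano}, and \cite{Han} treats online linear quadratic control by transmitting learned models instead of states.
Data-driven designs with static quantizers having infinitely many levels appear in \cite{Miller,Takaki}.

The closest work is that of Li and Yang \cite{LiYang}, whose two-stage scheme uses only a finite uniform grid on a hypercube centered at the origin.
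Assuming controllability and known norm bounds, they prove that a semidefinite program returns a stabilizing gain when the quantization error is below some $\delta^*$.
They then prove exponential convergence when the number of cells per dimension exceeds some $N^*$.
The bound $\delta^*$ depends on the unknown matrices.
The bound $N^*$ is at least proportional to the norm of the gain, so it tends to infinity as the input matrix of an unstable system shrinks.
These results therefore provide no number of cells that works for all systems satisfying the norm bounds.

We show that such a number exists for the same sensor, and we locate it.
As in \cite{LiYang}, the system is controllable and noise-free, bounds on its matrices and initial state are known, and the state must always lie in the quantization range.

First, controller design does not need fine quantization.
Any fixed number $N\ge3$ of cells per dimension yields a certified stabilizing gain (Theorem~\ref{thm:design}).
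For fixed dimensions and norm bounds, the experiment has length $O(\ln(2/\sigma))$ and amplitude polynomial in $1/\sigma$, where $\sigma$ is a controllability margin that need not be known.
If unstable systems are allowed, neither the number three nor the logarithmic length can be improved (Theorem~\ref{thm:design-lb}).

Second, if the system is controllable in $\nu$ steps, any $N\ge3$ with $N>\|A^\nu\|_\infty$ suffices in both stages (Theorem~\ref{thm:stab}).
Under the prior bound $\|A\|_\infty\le\alpha$, it is thus enough that $N\ge3$ and $N>\alpha^\nu$.
For $\alpha>2$ and $\nu\ge2$, no $N<\alpha^\nu$ is enough, even with a known model (Theorem~\ref{thm:stab-lb}).
Hence the data-rate theorem does not describe the limits of this sensor.
We also show that, for $N\ge3$, one policy stabilizes every system in the class for which some model-based policy drives the quantization range to zero, however ties between cells are resolved (Theorem~\ref{thm:instance}).

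These gains have a price.
Unlike in \cite{LiYang}, the design inputs are adaptive and have no preassigned bound, and the feedback acts in blocks of several steps.
Our bound on the length of the experiment is exponential in the dimensions, so the results concern fundamental limits rather than a practical algorithm.

Several ingredients come from earlier work.
Estimating the matrices $A^jB$ with inputs that dominate the current state, and recovering $A$ from them, follows \cite{Chen}, where measurements are exact.
Steering a signal onto a cell boundary to gain information goes back to \cite{Delchamps} and is used for set-membership identification of FIR models in \cite{Casini}.
We also use the volume argument of cutting-plane methods \cite{GLS}, the contraction of hypercubes in \cite{Liberzon}, and the search through countably many controllers in \cite{Martensson}.
The new steps are a choice of experiments that avoids saturation and has bounded growth per experiment, and the lower bounds.

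Section~\ref{sec:pre} states the problem.
Sections~\ref{sec:ddc} and~\ref{sec:stab} treat controller design and stabilization.
Section~\ref{sec:ex} gives an example, and Section~\ref{sec:end} lists what remains open.

\emph{Notation:}
Unlike in \cite{LiYang}, $\|\cdot\|$ stands for the infinity norm of a vector and for the induced matrix norm, that is, the largest absolute row sum.
We write $\|\cdot\|_1$ for the $1$-norm, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $e_i$ for the standard basis vectors.
An interval $J\subset\R$ has length $|J|$ and distance $d(J)$ from $0$.
The letter $C$ denotes constants, at least $1$, that depend only on $n,m,\alpha,\beta,N$ and may change from line to line.

\section{Problem formulation}\label{sec:pre}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad \|x(0)\|\le E_0,
\end{equation}
with $x(k)\in\R^n$ and $u(k)\in\R^m$.
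The designer knows $n$, $m$, $E_0>0$, constants $\alpha\ge1$ and $\beta>0$, and an integer $\nu$ with $\nu\le n\le m\nu$.
The pair $(A,B)$ is an unknown element of
\[
\Sigma_\nu:=\{(A,B):\ \|A\|\le\alpha,\ \|B\|\le\beta,\ \operatorname{rank}Z=n\},
\qquad
Z:=\begin{bmatrix}B&AB&\cdots&A^{\nu-1}B\end{bmatrix}.
\]
The choice $\nu=n$ covers every controllable pair that satisfies the norm bounds.
Spectral norm bounds, as assumed in \cite{LiYang}, imply bounds of this form, because $\|A\|\le\sqrt n\|A\|_2$ and $\|B\|\le\sqrt m\|B\|_2$.

The \emph{controllability margin} $\sigma=\sigma(A,B)$ is the largest number in $(0,1]$ such that $Z$ has a right inverse $S$ with $\|S\|\le1/\sigma$.
It is used only in the analysis, and no lower bound on it is assumed.

\subsection{Quantization scheme}
At time $k$, the hypercube $\calR(E_k):=\{x:\|x\|\le E_k\}$ is divided into $N^n$ equal closed cubes.
The controller receives the center $\hat x(k)$ of a cube that contains $x(k)$.
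This requires
\begin{equation}\label{eq:range}
\|x(k)\|\le E_k,
\end{equation}
and then $\|\hat x(k)-x(k)\|\le E_k/N$.
The numbers $(2j/N-1)E_k$ with $0<j<N$ are the \emph{thresholds} at time $k$.
A coordinate equal to a threshold produces a tie.
Our policies work however ties are resolved.
In the lower bounds, a tied coordinate is assigned to the upper cell.

A \emph{policy} is a deterministic rule that chooses $E_k>0$, for $k\ge1$, from $\hat x(0),\dots,\hat x(k-1)$, and chooses $u(k)$ from $\hat x(0),\dots,\hat x(k)$.
It is \emph{admissible} for a set of systems if \eqref{eq:range} holds as long as it runs, for every system in the set and every $x(0)\in\calR(E_0)$.
The update
\begin{equation}\label{eq:default}
E_{k+1}=\alpha E_k+\beta\|u(k)\|
\end{equation}
preserves \eqref{eq:range}.
Our policies use it whenever no other value of $E_{k+1}$ is specified.

\section{Data-driven controller design}\label{sec:ddc}

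\subsection{Set-membership preliminaries}
Let $p:=m(n+1)$, $\gamma:=(n+1)\alpha^n\beta$, and
\[
G:=\begin{bmatrix}B&AB&\cdots&A^nB\end{bmatrix}\in\R^{n\times p}.
\]
The rows $g_i^\top$ of $G$ satisfy $\|g_i\|_1\le\gamma$.
We identify $v=(v_0,\dots,v_n)\in\R^p$, where $v_j\in\R^m$, with the polynomial $v(z)=\sum_jv_jz^j$.
The inputs $v_n,\dots,v_0$, applied in this order from the zero state, produce the state $Gv$.
For a scalar polynomial $\chi$ of degree $n$, the polynomial $\chi(z)e_l$ defines a vector $\chi e_l\in\R^p$ with $G(\chi e_l)=\chi(A)Be_l$.

For each row we maintain a convex polytope $\calP_i\ni g_i$, initially $\{g\in\R^p:\|g\|_1\le2\gamma\}$.
Define the seminorms
\[
U(v):=\max_i\max_{g\in\calP_i}|g^\top v|,
\qquad
W_i(v):=\max_{g,g'\in\calP_i}(g-g')^\top v .
\]
A coarse quantizer that does not saturate can resolve only those coordinates that are comparable to the largest one.
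We therefore call a pair $(i,v)$ \emph{dominant} if $\|v\|\le1$ and $\max_{g\in\calP_i}g^\top v=U(v)$, and we set
\[
D:=\max\{W_i(v):(i,v)\text{ is dominant}\}\le4\gamma .
\]
The maximum exists by compactness.
For each $v$ with $\|v\|\le1$ there is an $i$ such that $(i,v)$ or $(i,-v)$ is dominant.
This index satisfies
\begin{equation}\label{eq:dom}
W_i(v)\le D,\qquad |g_i^\top v|\ge U(v)-D .
\end{equation}
By homogeneity,
\begin{equation}\label{eq:U}
\|Gv\|\le U(v)\le\|Gv\|+D\|v\|\qquad\text{for all }v\in\R^p .
\end{equation}

\subsection{Quantized data collection}\label{ssec:collect}
Let $N\ge3$.
The smallest positive threshold is $\theta E_k$, where $\theta=1/N$ for odd $N$ and $\theta=2/N$ for even $N$.
In both cases $\theta\le1/2$.
Put
\[
\Lambda:=(1+\alpha)^n,\qquad
\Gamma:=\alpha^{2n+1}+24m(n+1)\alpha^{n+1}\Lambda(1+\Lambda)^n .
\]
Data are collected in rounds of $2n+1$ steps.
A round applies a large probing input, compares one coordinate with one threshold, and then approximately cancels the probe.
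The round that starts at time $k$ proceeds as follows.
\begin{enumerate}
\item Choose a dominant pair $(i,v)$ with $W_i(v)=D$, and let
\[
\xi:=D/24,\qquad \tau:=U(v)-4\xi,\qquad s:=\alpha^{n+1}E_k/\xi .
\]
\item Among monic polynomials of degree $n$ with coefficients in $[-\Lambda,\Lambda]$, choose $\chi$ to minimize $\max_lU(\chi e_l)$.
Divide $z^nv(z)$ by $\chi(z)$, and let $h(z)=\sum_{j=0}^nh_jz^j$ be the quotient.
For $0\le t\le2n$, let $u(k+t)$ be the coefficient of $z^{2n-t}$ in $s\chi(z)h(z)$.
\item Use the ranges $E_{k+n+1}:=s\tau/\theta$ and $E_{k+2n+1}:=\Gamma E_k$.
\item If $\hat x_i(k+n+1)>s\tau$, intersect $\calP_i$ with $\{g:g^\top v\ge\tau-2\xi\}$.
Otherwise intersect it with $\{g:g^\top v\le\tau+2\xi\}$.
\end{enumerate}

\subsection{Data-driven controller synthesis}\label{ssec:synth}
Before each round, let $\Delta$ be the largest diameter of $\calP_1,\dots,\calP_n$ in the $1$-norm.
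Choose a matrix $\hat G=[\hat G_0\ \cdots\ \hat G_n]$, with blocks in $\R^{n\times m}$, whose $i$th row lies in $\calP_i$.
Then $\|\hat G-G\|\le\Delta$.
Let
\[
\hat Z:=[\hat G_0\ \cdots\ \hat G_{\nu-1}],\qquad \hat Z':=[\hat G_1\ \cdots\ \hat G_\nu].
\]
If $\hat Z$ lacks full row rank, data collection continues.
Otherwise let $\hat S$ be a right inverse of $\hat Z$ of least norm, and define
\[
\hat A:=\hat Z'\hat S,\qquad \hat B:=\hat G_0,\qquad
\zeta:=\bigl(1+(1+\alpha)\|\hat S\|\bigr)\Delta .
\]
Since $\hat A-A=\bigl((\hat Z'-AZ)-A(\hat Z-Z)\bigr)\hat S$, the computable number $\zeta$ satisfies
\begin{equation}\label{eq:cert}
\|\hat A-A\|\le\zeta,\qquad\|\hat B-B\|\le\zeta .
\end{equation}

If $(\hat A,\hat B)$ is controllable, let $K$ be its optimal gain for the cost $\sum_k(\|x(k)\|_2^2+\|u(k)\|_2^2)$, and let $x^\top Px$ be the optimal cost from $x$.
Thus
\begin{equation}\label{eq:ric}
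P=(\hat A+\hat BK)^\top P(\hat A+\hat BK)+I+K^\top K .
\end{equation}
The design policy stops and returns $K$ as soon as $(\hat A,\hat B)$ is controllable and
\begin{equation}\label{eq:test1}
4\sqrt n\,\zeta\,\|P\|_2<1 .
\end{equation}

The first theorem removes the fine quantization required in \cite[Th.~2]{LiYang}.

\begin{thm}\label{thm:design}
Let $N\ge3$.
The design policy is admissible for $\Sigma_\nu$.
For every $(A,B)\in\Sigma_\nu$ and $x(0)\in\calR(E_0)$, it stops at a time $T\le C\ln(2/\sigma)$, and $A+BK$ is Schur stable.
All ranges and inputs that it uses are bounded by $(2/\sigma)^CE_0$.
\end{thm}

The proof is in Section~\ref{ssec:proof}.
The second theorem shows that the number of cells and the dependence of $T$ on $\sigma$ are optimal.

\begin{thm}\label{thm:design-lb}
Let $(A,B)\in\Sigma_\nu$, where $A$ has spectral radius greater than $1$.
Suppose that a policy with $N$ cells per dimension is admissible for $\Sigma_\nu$, and that on this class it always stops and returns a stabilizing gain.
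Then $N\ge3$.
Moreover, for $0<c\le1$, its stopping time on the system $(A,cB)$ with $x(0)=0$ satisfies
\[
T+1>\frac{\ln(1/c)}{\ln(N+1)}\ge\frac{\ln\bigl(\sigma(A,B)/\sigma(A,cB)\bigr)}{\ln(N+1)} .
\]
\end{thm}
\begin{proof}
Let $q:=1$ if $N\le2$, and $q:=N+1$ otherwise.
We claim that all systems $(A,cB)$ with $0<c\le q^{-k}$, started at $0$, produce the same measurements before time $k$.
This is vacuous for $k=0$.
If it holds for $k$, these systems share their past inputs and the range $E_k$.
Their states at time $k$ are therefore $cy$ for a common vector $y$, and admissibility gives $q^{-k}\|y\|\le E_k$.
If $N\le2$, there is no nonzero threshold.
If $N\ge3$ and $c\le q^{-k-1}$, then $\|cy\|<E_k/N$, and there is no nonzero threshold in $(-E_k/N,E_k/N)$.
In both cases $\hat x(k)$ is determined by the signs of the entries of $y$.
This proves the claim.

If the policy stopped at time $T$ for some $c\le q^{-T-1}$, it would return the same $K$ for all smaller $c$.
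This is impossible, because $A+cBK\to A$ as $c\to0$.
Hence $c>q^{-T-1}$, which excludes $q=1$ and gives the first inequality.
The second follows from $\sigma(A,cB)\ge c\,\sigma(A,B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}\label{ssec:proof}
We first analyze a single round, then bound the number of rounds, and finally verify the stopping test.
Write $\calB_i(r):=\{g:\|g-g_i\|_1\le r\}$.
Initially $\calP_i\supset\calB_i(\gamma)$.

\subsubsection{Effect of one round}
\begin{lem}\label{lem:round}
Suppose that a round starts at time $k$ with $\|x(k)\|\le E_k$, and that $\calP_j\supset\calB_j(r)$ for all $j$, where $r>0$.
Then $D>0$, and the following statements hold.
\begin{enumerate}
\item Condition \eqref{eq:range} holds at times $k,\dots,k+2n+1$.
The ranges and inputs of the round are bounded by $CE_k/D$.
\item The updated polytope $\calP_i$ contains $\calB_i(\min\{r,D/24\})$.
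\item The update multiplies the volume of $\calP_i$ by at most $1-12^{-p}$.
\end{enumerate}
\end{lem}
\begin{proof}
Applying \eqref{eq:dom} to a unit vector gives $D\ge2r>0$.

The polynomials $\chi(z)h(z)$ and $z^nv(z)$ differ only in degrees below $n$.
The first $n+1$ inputs are therefore $sv_n,\dots,sv_0$, and
\begin{equation}\label{eq:probe}
\|x(k+n+1)-sGv\|=\|A^{n+1}x(k)\|\le s\xi .
\end{equation}
On $\calP_i$, the function $g\mapsto g^\top v$ has range $[U(v)-24\xi,U(v)]$.
This interval lies in $[-U(v),U(v)]$, so $U(v)\ge12\xi$.
Consequently $\tau>0$ and
\[
E_{k+n+1}\ge2s\tau=s(2U(v)-8\xi)\ge s(U(v)+\xi)\ge\|x(k+n+1)\| .
\]

Next we bound the state at the end of the round.
The eigenvalues of $A$ have modulus at most $\alpha$, so its characteristic polynomial $\chi_A$ has coefficients in $[-\Lambda,\Lambda]$.
By the Cayley--Hamilton theorem and \eqref{eq:U}, $U(\chi_Ae_l)\le\Lambda D$ for all $l$.
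The minimizer $\chi$ thus satisfies $\|\chi(A)Be_l\|\le U(\chi e_l)\le\Lambda D$ for all $l$, and hence $\|\chi(A)B\|\le m\Lambda D$.
Comparing coefficients of $z^{n+j}$ in the division gives $\|h_j\|\le1+\Lambda\sum_{l>j}\|h_l\|$, so $\|h_j\|\le(1+\Lambda)^{n-j}$.
Since
\[
x(k+2n+1)=A^{2n+1}x(k)+s\sum_{j=0}^nA^j\chi(A)Bh_j ,
\]
and since $sD=24\alpha^{n+1}E_k$ and $\alpha\le1+\Lambda$, we obtain $\|x(k+2n+1)\|\le\Gamma E_k$.
At the other times \eqref{eq:default} is used, so \eqref{eq:range} holds throughout.
The inputs are bounded by $Cs$.
As $\tau/\theta\le2\gamma N$ and $D\le4\gamma$, the ranges are bounded by $C(E_k+s)\le CE_k/D$.
This proves the first statement.

The number $s\tau$ is a threshold at time $k+n+1$.
If $\hat x_i(k+n+1)>s\tau$, then $x_i(k+n+1)\ge s\tau$, and \eqref{eq:probe} gives $g_i^\top v\ge\tau-\xi$.
Otherwise $x_i(k+n+1)\le s\tau$ and $g_i^\top v\le\tau+\xi$.
Since $\|v\|\le1$, the new constraint holds on $\calB_i(\xi)$ in either case.
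This proves the second statement.

The update removes either all $g$ with $g^\top v<U(v)-6\xi$ or all $g$ with $g^\top v>U(v)-2\xi$.
Let $g^\circ$ minimize $g^\top v$ over the old $\calP_i$ in the first case, and maximize it in the second.
On the subset $g^\circ+\frac1{12}(\calP_i-g^\circ)$ of $\calP_i$, the value $g^\top v$ is within $2\xi$ of its value at $g^\circ$.
This subset is therefore removed, up to a null set, which proves the third statement.
\end{proof}

By induction, Lemma~\ref{lem:round} applies to every round.
In particular, data collection is admissible for $\Sigma_\nu$, and $g_i\in\calP_i$ at all times.

\subsubsection{Bound on the number of rounds}
\begin{lem}\label{lem:count}
Let $0<\varepsilon\le\gamma$, and suppose that $D\ge\varepsilon$ in each of the first $j$ rounds.
Then $\calP_i\supset\calB_i(\varepsilon/24)$ for all $i$ after these rounds, and
$j\le12^pnp\ln(48\gamma/\varepsilon)$.
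\end{lem}
\begin{proof}
The inclusion follows from Lemma~\ref{lem:round}.
Comparing the product of the $n$ volumes with its initial value gives
$(\varepsilon/(48\gamma))^{np}\le(1-12^{-p})^j\le\exp(-12^{-p}j)$.
\end{proof}

The quantity $D$ involves only dominant pairs.
Controllability makes every row dominant somewhere, so $D$ bounds the whole uncertainty.

\begin{lem}\label{lem:diam}
If $D<\sigma/4$, then $\Delta\le8\gamma D/\sigma$.
If $\Delta\le\sigma/2$, then $\hat Z$ has full row rank, $\|\hat S\|\le2/\sigma$, and $\zeta\le5\alpha\Delta/\sigma$.
\end{lem}
\begin{proof}
From $1=\|ZS\|\le\gamma/\sigma$ we get $\sigma\le\gamma$.
Fix $i$, and let $v^\circ\in\R^p$ be $\frac\sigma2Se_i$ padded with zeros.
Then $\|v^\circ\|\le1/2$ and $Gv^\circ=\frac\sigma2e_i$.
For $\|w\|\le1$, the vectors $v^\pm:=v^\circ\pm\frac{\sigma}{8\gamma}w$ satisfy
\[
\|v^\pm\|\le1,\qquad U(v^\pm)\ge g_i^\top v^\pm\ge3\sigma/8,\qquad
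|g_l^\top v^\pm|\le\sigma/8\quad(l\ne i).
\]
If $D<\sigma/4$, only the index $i$ can satisfy \eqref{eq:dom} at $v^\pm$.
Hence $W_i(v^\pm)\le D$, and
\[
\frac{\sigma}{4\gamma}W_i(w)=W_i(v^+-v^-)\le2D .
\]
The maximum of $W_i(w)$ over $\|w\|\le1$ is the diameter of $\calP_i$, which proves the first assertion.

If $\Delta\le\sigma/2$, then $\hat ZS=I+(\hat Z-Z)S$ has an inverse of norm at most $2$.
Thus $S(\hat ZS)^{-1}$ is a right inverse of $\hat Z$ of norm at most $2/\sigma$.
The bound on $\zeta$ follows from $\alpha\ge1\ge\sigma$.
\end{proof}

\begin{lem}\label{lem:stop}
Let $0<\eta\le1$.
Suppose that a stopping test is performed before each round, and that it is passed whenever $\zeta\le\eta$ and $\|\hat S\|\le2/\sigma$.
Then data collection stops at a time $T\le C\ln(2/(\sigma\eta))$.
Its ranges and inputs are bounded by $(2/(\sigma\eta))^CE_0$, and $\Delta\ge\sigma^2\eta/C$ at time $T$.
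\end{lem}
\begin{proof}
Let $\varepsilon:=\min\{\sigma/4,\ \sigma^2\eta/(40\alpha\gamma)\}$, so that $\sigma^2\eta/C\le\varepsilon\le\gamma$.
If $D<\varepsilon$, Lemma~\ref{lem:diam} gives $\Delta\le\sigma\eta/(5\alpha)$, and then shows that the test is passed.
Every round that is executed therefore has $D\ge\varepsilon$.
By Lemma~\ref{lem:count}, the number $j$ of rounds is at most $C\ln(2/(\sigma\eta))$, and $\Delta\ge\varepsilon/12$ afterwards.
By Lemma~\ref{lem:round}, all ranges and inputs are bounded by $C\Gamma^jE_0/\varepsilon$.
Since $T=(2n+1)j$, the bounds follow.
\end{proof}

\subsubsection{Stabilizing gain from the stopping test}
Suppose that \eqref{eq:test1} holds.
For $x\ne0$, let $V:=x^\top Px$ and $w:=(\|x\|_2^2+\|Kx\|_2^2)^{1/2}$, so that $w^2\le V\le\|P\|_2w^2$.
By \eqref{eq:cert}, $\|[A-\hat A\ \ B-\hat B]\|_2\le2\sqrt n\,\zeta$.
Using \eqref{eq:ric} and $\sqrt{V-w^2}\le\sqrt V-w^2/(2\sqrt V)$, we obtain
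\begin{align*}
\|P^{1/2}(A+BK)x\|_2
&\le\sqrt{V-w^2}+2\sqrt n\,\zeta\|P\|_2^{1/2}w\\
&\le\sqrt V-\frac{1-4\sqrt n\,\zeta\|P\|_2}{2\|P\|_2^{1/2}}\,w<\sqrt V .
\end{align*}
Hence $A+BK$ is Schur stable.

It remains to show that the test is passed in time.
If $\zeta\le1$, then $[\hat B\ \hat A\hat B\ \cdots\ \hat A^{\nu-1}\hat B]$ is within $C\zeta$ of $Z$.
For $\zeta\le\sigma/C$ with $C$ large enough, this matrix therefore has a right inverse of norm at most $2/\sigma$, as in Lemma~\ref{lem:diam}.
Then $(\hat A,\hat B)$ is controllable, and any state $x$ of this model can be steered to $0$ in $\nu$ steps at cost at most $C\|x\|_2^2/\sigma^2$.
Thus $\|P\|_2\le C/\sigma^2$, and \eqref{eq:test1} holds whenever $\zeta\le\sigma^2/C$ with $C$ large enough.
Lemma~\ref{lem:stop} with $\eta=\sigma^2/C$ completes the proof. \qed

\section{Quantized feedback stabilization}\label{sec:stab}

\subsection{Quantized feedback implementation}\label{ssec:impl}
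Fix a contraction factor $\mu\in(0,1)$.
Collect data as in Section~\ref{ssec:collect}.
Before each round at which $\hat Z$ has full row rank, compute
\[
F:=-\hat S\hat A^\nu,\qquad \bar\zeta:=(\alpha+\zeta)^\nu-\alpha^\nu .
\]
By \eqref{eq:cert}, $\|\hat A^\nu-A^\nu\|\le\bar\zeta$.
In place of \eqref{eq:test1}, use the stopping test
\begin{equation}\label{eq:test2}
\frac{\|\hat A^\nu\|+\bar\zeta}{N}+\bar\zeta+\Delta\|F\|\le\mu .
\end{equation}
Let $T$ be the time at which it is first passed, and keep $F$ fixed from then on.
At each time $k=T,T+\nu,T+2\nu,\dots$, set
\begin{equation}\label{eq:fb}
\begin{bmatrix}u(k+\nu-1)\\ \vdots\\ u(k)\end{bmatrix}:=F\hat x(k),
\qquad E_{k+\nu}:=\mu E_k .
\end{equation}
Within a block the ranges follow \eqref{eq:default}.
They may be large, but the measurements taken there are not used.
This is why a large gain does not call for more cells.

\subsection{Exponential convergence}
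\begin{thm}\label{thm:stab}
Let $N\ge3$ and $\mu\in(0,1)$.
The policy of Section~\ref{ssec:impl} uses $N$ cells per dimension at all times and is admissible for $\Sigma_\nu$.
If $(A,B)\in\Sigma_\nu$ satisfies
\[
\kappa:=\mu-\|A^\nu\|/N>0,
\]
then for every $x(0)\in\calR(E_0)$ we have $T\le C\ln(2/(\sigma\kappa))$ and
\[
\max\{\|x(k)\|,\ \|u(k)\|,\ E_k\}\le
\Bigl(\frac2{\sigma\kappa}\Bigr)^{C}\mu^{\lfloor\max\{k-T,0\}/\nu\rfloor}E_0
\qquad\text{for all }k\ge0 .
\]
\end{thm}
\begin{proof}
Data collection is admissible by Lemma~\ref{lem:round}.
Suppose that \eqref{eq:test2} has been passed and that \eqref{eq:range} holds at the start $k$ of a block.
Since $\hat ZF=-\hat A^\nu$,
\[
x(k+\nu)=A^\nu\bigl(x(k)-\hat x(k)\bigr)+\bigl(A^\nu-\hat A^\nu+(Z-\hat Z)F\bigr)\hat x(k).
\]
Using $\|\hat x(k)\|\le E_k$ and \eqref{eq:test2}, we obtain
\[
\|x(k+\nu)\|\le\bigl(\|A^\nu\|/N+\bar\zeta+\Delta\|F\|\bigr)E_k\le\mu E_k .
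\]
Hence the whole policy is admissible.

Now let $\kappa>0$.
If $\zeta\le1$ and $\|\hat S\|\le2/\sigma$, then $\bar\zeta\le C\zeta$, $\|F\|\le C/\sigma$, and $\Delta\le\zeta$.
The left side of \eqref{eq:test2} is then at most $\|A^\nu\|/N+C\zeta/\sigma$.
Lemma~\ref{lem:stop} therefore applies with $\eta=\sigma\kappa/C$, and gives the bounds for the design stage.
Together with \eqref{eq:test2}, it also gives $\|F\|\le1/\Delta\le C/(\sigma^3\kappa)$ at time $T$.
In the block that starts at $T+j\nu$, all ranges and inputs are bounded by $C(1+\|F\|)\mu^jE_T$.
This proves the theorem.
\end{proof}

\subsection{Lower bound on the number of cells}
The feedback \eqref{eq:fb} discards $\nu-1$ of every $\nu$ measurements.
The next theorem shows that, in the worst case, nothing is lost by doing so.

\begin{thm}\label{thm:stab-lb}
Let $\alpha>2$, $\nu\ge2$, and $N<\alpha^\nu$.
There is a system $(A,B)\in\Sigma_\nu$, which also satisfies $\|A\|_2\le\alpha$ and $\|B\|_2\le\beta$, with the following property.
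Under every policy that is admissible for this system, $\|x(k)\|$ grows exponentially for some $x(0)\in\calR(E_0)$.
This holds even if the policy depends on $(A,B)$ and chooses, together with each $E_k$, a number $N_k\le N$ of cells per dimension.
\end{thm}

In the system constructed below, any input that can correct the unstable coordinate is very large, and it remains in the state for $\nu-1$ steps.
During these steps the range must be so wide that the unstable coordinate cannot be resolved.

\begin{proof}
\emph{Step 1: the system.}
Choose real numbers $a,b,Q$ with $2<b<a<\alpha$ and $\max\{N,4\}<Q<b^\nu$.
Let
\[
\lambda:=\frac ba,\qquad \rho:=\frac Q4-1,\qquad
0<\varepsilon\le\min\Bigl\{\alpha-a,\ \frac{4\rho(a-b)}{Q^2}\Bigr\}.
\]
The first $\nu$ coordinates obey
\begin{equation}\label{eq:hard}
\begin{aligned}
x_1(k+1)&=ax_1(k)+\varepsilon x_2(k),\\
x_j(k+1)&=x_{j+1}(k)\qquad(2\le j<\nu),\\
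x_\nu(k+1)&=\beta u_1(k).
\end{aligned}
\end{equation}
Since $n\le m\nu$, the remaining coordinates can be arranged in at most $m-1$ pure delay chains of length at most $\nu$, driven by $\beta u_2,\dots,\beta u_m$.
The system is controllable in $\nu$ steps.
The rows of $A$ have disjoint supports, as do those of $B$, and the bounds in both norms follow.
By \eqref{eq:range} and \eqref{eq:hard},
\begin{equation}\label{eq:delay}
|x_2(t)|=|x_{2+t-k}(k)|\le E_k\qquad\text{whenever }0\le t-k\le\nu-2 .
\end{equation}

\emph{Step 2: indistinguishable states.}
Fix an admissible policy, and consider initial states that are multiples of $e_1$.
Trajectories with the same measurements before time $k$ share $E_k$, $N_k$, and $x_2(k),\dots,x_n(k)$.
Starting from $I_0:=[-E_0,E_0]$, we will choose closed intervals $J_k\subset I_k$ that contain no threshold at time $k$, and set
\[
I_{k+1}:=aJ_k+\varepsilon x_2(k).
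\]
By induction, the points of $I_k$ are the values of $x_1(k)$ on a family of trajectories with a common measurement history.
Admissibility gives
\[
E_k\ge M_k:=\max_{y\in I_k}|y|\ge|I_k|/2,
\]
so consecutive thresholds are at least $2M_k/Q$ apart.
Call time $k$ \emph{blind} if $E_k>QM_k$.
At a blind time, $I_k$ contains no nonzero threshold.

We use the following observation.
If consecutive thresholds are at least $\ell$ apart, every interval of length $2\ell$ contains a closed interval of length $\lambda\ell$ with no threshold.
Indeed, its interior contains either at most one threshold or two consecutive ones, and $\lambda<1$.

\emph{Step 3: choice of the intervals.}
Some consecutive times are grouped into \emph{runs}.
No run is in progress initially.
Whenever a run continues into time $k$, we will have
\begin{equation}\label{eq:far}
d(I_k)\ge\rho|I_k| .
\end{equation}
There are four cases.
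\begin{enumerate}[(a)]
\item No run is in progress and $k$ is blind.
Let $J_k$ be the subinterval of length $\lambda|I_k|/2$ at an endpoint of modulus $M_k$.
Then $d(J_k)\ge(1-\lambda)|I_k|/2>0$, so $J_k$ contains no threshold.
\item No run is in progress and $k$ is not blind.
A run starts at $k$.
Apply the observation to the subinterval of length $2|I_k|/Q$ at an endpoint of modulus $M_k$.
This gives $J_k$ with $|J_k|=\lambda|I_k|/Q$ and
\[
d(J_k)\ge M_k-2|I_k|/Q\ge4\rho M_k/Q\ge2\rho|I_k|/Q .
\]
\item A run continues into $k$ and $k$ is blind.
By \eqref{eq:far}, $I_k$ contains no threshold.
Let $J_k$ be any closed subinterval of length $\lambda|I_k|$.
\item A run continues into $k$ and $k$ is not blind.
By \eqref{eq:far}, $M_k=d(I_k)+|I_k|\ge Q|I_k|/4$, so consecutive thresholds are at least $|I_k|/2$ apart.
The observation gives $J_k$ with $|J_k|=\lambda|I_k|/2$.
Also $d(J_k)\ge d(I_k)\ge\rho M_k/(1+\rho)=4\rho M_k/Q$.
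\end{enumerate}
In cases (b)--(d), the run continues into time $k+1$ if
\begin{equation}\label{eq:cont}
\varepsilon|x_2(k)|\le(a-b)\,d(J_k),
\end{equation}
and it ends at $k$ otherwise.
In these three cases $d(J_k)\ge\rho|J_k|/\lambda$.
Hence \eqref{eq:cont} implies
\[
d(I_{k+1})\ge b\,d(J_k)\ge a\rho|J_k|=\rho|I_{k+1}| .
\]
This establishes \eqref{eq:far}, and it shows that $d(J_k)$ increases along a run.

\emph{Step 4: every completed run contains case (c) at least $\nu-1$ times.}
Suppose that a run ends at time $t$.
Let $k$ be its last time that is not blind, which exists because its first time is not blind.
By (b) or (d),
\[
E_k\le QM_k\le\frac{Q^2}{4\rho}d(J_k)\le\frac{Q^2}{4\rho}d(J_t).
\]
If $t-k\le\nu-2$, then \eqref{eq:delay} and the choice of $\varepsilon$ give \eqref{eq:cont} at time $t$, a contradiction.
Thus case (c) occurs at the $t-k\ge\nu-1$ times $k+1,\dots,t$.

\emph{Step 5: divergence.}
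The ratio $|I_{k+1}|/|I_k|$ equals $b/2$ in cases (a) and (d), $b/Q$ in case (b), and $b$ in case (c).
Let
\[
r:=\min\{b/2,\ (b^\nu/Q)^{1/\nu}\}>1 .
\]
By Step 4, each occurrence of (b) before time $k$, except possibly the last, can be grouped with $\nu-1$ occurrences of (c) from its own run.
Each group contributes the factor $b^\nu/Q\ge r^\nu$.
Therefore $|I_k|\ge r^k|I_0|/Q$.
In all four cases,
\[
d(J_k)\ge\min\{(1-\lambda)/2,\ \rho/Q\}\,|I_k| .
\]
The initial values $x_1(0)$ that lead through $J_0,\dots,J_k$ form nested nonempty compact intervals.
A point in their intersection has $x_1(k)\in J_k$ for all $k$, so its trajectory grows exponentially.
\end{proof}

\begin{cor}\label{cor:sharp}
Let $\alpha>2$ and $\nu\ge2$.
An admissible policy with $N$ cells per dimension that gives exponential convergence for every system in $\Sigma_\nu$ exists if $N>\alpha^\nu$, and does not exist if $N<\alpha^\nu$.
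If the class is defined by $\|A\|_2\le\alpha$ and $\|B\|_2\le\beta$ instead, such a policy exists if $N>\sqrt n\,\alpha^\nu$, and does not exist if $N<\alpha^\nu$.
\end{cor}
\begin{proof}
Both negative statements follow from Theorem~\ref{thm:stab-lb}.
For the first positive statement, apply Theorem~\ref{thm:stab} with $\mu\in(\alpha^\nu/N,1)$.
For the second, run the policy with the bounds $\sqrt n\,\alpha$ and $\sqrt m\,\beta$ and with $\mu\in(\sqrt n\,\alpha^\nu/N,1)$, and use $\|A^\nu\|\le\sqrt n\|A\|_2^\nu$.
\end{proof}

\begin{rmk}
A design stage of fixed length with more cells does not avoid Theorem~\ref{thm:stab-lb}.
After such a stage, a nondegenerate interval of values of $x_1$ still shares one measurement history, and the construction can start from it.
\end{rmk}

\begin{rmk}
For $\alpha>2$ and $\nu\ge2$, some positive power of $1/\sigma$ is unavoidable in the state bound of Theorem~\ref{thm:stab}.
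In \eqref{eq:hard} with $x(0)=E_0e_1$, the coordinate $x_1$ diverges unless $|x_2(k)|>E_0/\varepsilon$ for some $k$, while $\sigma=\beta\varepsilon$ for small $\varepsilon$.
\end{rmk}

\subsection{Optimality for individual systems}
A particular system may be stabilizable with fewer than $\|A^\nu\|$ cells per dimension.
Because the design stage needs only three, this can also be achieved without the model, although we obtain no bound on the transient.

\begin{thm}\label{thm:instance}
For each $N\ge3$ there is a policy with $N$ cells per dimension that is admissible for $\Sigma_\nu$ and has the following property.
Let $(A,B)\in\Sigma_\nu$.
Suppose that some policy with $N$ cells per dimension, possibly depending on $(A,B)$, ensures \eqref{eq:range} and $E_k\to0$ for every $x(0)\in\calR(E_0)$ and every resolution of ties.
Then, under the first policy, $E_k$, $x(k)$, and $u(k)$ converge to zero exponentially for this system.
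\end{thm}
\begin{proof}
A \emph{plan} is a finite rooted tree.
Each internal node carries a range, equal to $1$ at the root.
The edges leaving a node are labeled by distinct cell indices, and each carries an input.
A plan is \emph{valid} for a system if the following holds for every initial state in $\calR(1)$ and every resolution of ties.
At each internal node visited, the state is in range and its cell index labels an edge, whose input is then applied.
On arrival at a leaf, the state lies in $\calR(1/2)$.

We first show that some plan with rational entries is valid on a neighborhood of $(A,B)$.
Rescale the model-based policy so that $E_0=1$.
Form the tree of all index sequences that it can generate on $(A,B)$, ending each branch at the first node with $E_k\le1/4$.
Along an infinite branch, the sets of compatible initial states would be nested, nonempty, and compact.
A common point would give a trajectory with $E_k>1/4$ for all $k$, contrary to the hypothesis.
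By K\"onig's lemma, the tree has finite depth $L$.

For $1\le k\le L$ and $\eta>0$, there is $f_k(\eta)>0$ with the following property.
Change $A$, $B$, the inputs, and the ranges at depths below $k$ by at most $f_k(\eta)$.
Then every trajectory that is in range at depths below $k$ follows edges of the tree until it reaches a leaf or depth $k$.
If it reaches a node of depth $k$, its norm exceeds the original range of that node by at most $\eta$.
To see this, suppose that there are counterexamples with changes tending to zero.
Pass to a subsequence with a fixed index sequence and convergent initial states.
Since the cells are closed, the limit is a trajectory of the original closed loop with these indices.
It follows the tree and satisfies \eqref{eq:range}, a contradiction.

Put $\eta_L:=1/4$ and $\eta_{k-1}:=\frac12\min\{\eta_k,f_k(\eta_k)\}$ for $k=L,\dots,1$.
Replace the range $E$ at each internal node of depth $k\ge1$ by a rational number in $[E+\eta_k,E+2\eta_k]$.
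Replace each input by a rational one within $\eta_0$.
All changes at depths below $k$ are at most $2\eta_{k-1}\le f_k(\eta_k)$.
By induction on the depth, the resulting plan is valid for all systems whose matrices are within $\eta_0$ of $A$ and $B$.

Now enumerate all rational plans, and collect data as in Section~\ref{ssec:collect}.
After round $j$, stop if one of the first $j$ plans is valid for all systems whose matrices are within $\zeta$ of $\hat A$ and $\hat B$.
Then execute that plan repeatedly, with ranges and inputs scaled by $E_T$, $E_T/2$, $E_T/4$, and so on.
By Lemma~\ref{lem:round} and \eqref{eq:cert}, this policy is admissible for $\Sigma_\nu$, and it gives exponential convergence whenever data collection stops.
If data collection never stopped, Lemmas~\ref{lem:count} and~\ref{lem:diam} would show that the nonincreasing quantity $\Delta$ tends to zero, and hence that $\zeta\to0$.
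The plan constructed above would then pass the test once $2\zeta\le\eta_0$ and $j$ is large enough, a contradiction.
\end{proof}

\section{Example}\label{sec:ex}
We evaluate the conditions for the system simulated in \cite{LiYang}, with $\nu=n=2$:
\[
A=\begin{bmatrix}2&1\\-1&-1\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
A^2=\begin{bmatrix}3&1\\-1&0\end{bmatrix}.
\]
The design stage in \cite{LiYang} uses up to $2658$ cells per dimension, and the convergence theorem there requires at least $2624$.

By Theorem~\ref{thm:design}, three cells per dimension suffice to find a stabilizing gain.
Since $\|A^2\|=4$, Theorem~\ref{thm:stab} with $\mu=0.9$ certifies $N=5$ for both stages.
If $N$ must be chosen from the prior bounds $\|A\|_2\le3$ and $\|B\|_2\le1.5$ of \cite{LiYang} alone, Corollary~\ref{cor:sharp} shows that $N=13>9\sqrt2$ works for every controllable system with $n=2$ and $m=1$ that satisfies them.
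It also shows that no $N\le8$ works for all of them.
This comparison concerns only the number of cells.
The experiment in \cite{LiYang} lasts five steps, whereas our bounds on its length and amplitude are far larger.

\section{Conclusion}\label{sec:end}
For controllable noise-free systems with known norm bounds, measured by a centered uniform quantizer that must not saturate, the two stages have different requirements.
Finding a stabilizing gain takes three cells per dimension.
For $\alpha>2$ and $\nu\ge2$, stabilizing all systems with $\|A\|_\infty\le\alpha$ and controllability index at most $\nu$ has the threshold $\alpha^\nu$, whether or not the model is known.

We have not settled the boundary case $N=\alpha^\nu$, the threshold for $\alpha\le2$, or the factor $\sqrt n$ under spectral norm bounds.
It is also open whether the guarantees of Theorem~\ref{thm:design} can be obtained with a constant $C$ that is polynomial in the dimensions.

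\end{document}
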